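\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniformly open Jackson networks in a random environment: dimension-free strong approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study initially empty Jackson networks with regenerative inputs, unreliable servers and an arbitrary number $K$ of stations. We assume uniform bounds on rates, openness and nondegeneracy, and finitely many primitive laws up to bounded changes of time scale. We construct a reflected Brownian motion whose distance on $[0,T]$ from the queue at any given station is of order $\log T$ under exponential moments, and $T^{1/p}$ under moments of any order $p>2$. The constants do not depend on $K$, and the routing graph may be dense. Under exponential moments the largest error over all stations is of order $\log(KT)$. For Poisson inputs at all stations, exponential service and $\log K\le T$, this order is optimal.
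\end{abstract}

\section{Introduction}

A Jackson network with general distributions is usually analysed through an approximating reflected Brownian motion. Networks arising in production and communication often have very many stations, so one would like to know how the error depends on the size of the network as well as on time.

For a fixed number of stations the theory begins with Harrison and Reiman \cite{HR} and Reiman \cite{Reiman}. Strong approximations were obtained by Horv\'ath \cite{Horvath} and by Chen and Mandelbaum \cite{CM}; see also Chen and Yao \cite{CY}. The work closest to ours is that of Bashtova and Lenena \cite{BL}, who allow regenerative input and server breakdowns. Under moments of order $p$ their almost sure error is $o(t^{1/p'})$, where $p'=p$ if $p<4$ and $p'$ is any number below $4$ otherwise. Lenena \cite{Lenena} later estimated deviation probabilities and the Wasserstein distance for this model.

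A second line of research lets the dimension grow. Blanchet and Chen \cite{BC} bound the relaxation time of a high-dimensional reflected Brownian motion. Clarke, Pang and Wu \cite{CPW} prove a fluid limit for growing Markovian networks. Atar \cite{Atar} proves a joint heavy traffic and many-station limit theorem for the symmetric Markovian network on the complete graph.

Here we prove a strong approximation for the model of \cite{BL} with constants free of the number of stations, under the uniformity conditions of Section \ref{S:unif}. No symmetry or sparsity is required, and stations may be underloaded, critical or overloaded. Any single network meets these conditions, so the result also removes the restriction $p'<4$ from \cite{BL}.

The usual proof meets two obstacles. It replaces the random busy times by linear functions, which costs $t^{1/4}$. It also approximates each routing sequence separately, and these errors accumulate at a station fed by many others. We therefore couple the total noise of the network, run at its own random clocks, directly with a Brownian motion. Our goal is the following property.

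\begin{definition}
A family of vector-valued processes $\zeta$, of arbitrary dimensions, admits a dimension-free logarithmic approximation by processes $\bar\zeta$ if there is one constant $C$ such that each pair $(\zeta,\bar\zeta)$ has a coupling with
\begin{equation}\label{log}
\Prob\Big(\sup_{t\le T}|\zeta_k(t)-\bar\zeta_k(t)|>C\log T+x\Big)\le Ce^{-x/C}
\end{equation}
for every coordinate $k$ and all $T\ge2$, $x\ge0$.
\end{definition}

\section{System description}

Vectors are rows, $e_1,\dots,e_K$ is the standard basis, and $e_0=0$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a path $f$ we put $|f|_T=\sup_{t\le T}|f(t)|$ and $\osc(f;J)=\sup_Jf-\inf_Jf$. For vector paths these seminorms, and all inequalities, are understood coordinatewise. Paths are zero at negative times.

\subsection{The network and its environment}

There are $K$ single-server stations with unlimited buffers, all empty at time $0$. The vector $A(t)$ counts external arrivals. The stations are divided into groups, possibly just one, and the inputs of different groups are independent. The input $\zeta$ of each group is \emph{regenerative}: for some random times $0=\tau_0<\tau_1<\dots$ the cycles $\{\zeta(\tau_{m-1}+t)-\zeta(\tau_{m-1}),\ 0\le t\le\tau_m-\tau_{m-1}\}$, together with their lengths, are i.i.d. Let $\lambda$ and $V$ be the asymptotic intensity and covariance matrix of $A$.

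Station $j$ has positive i.i.d.\ service times $\eta_j^m$ with mean $1/\mu_j$, variance $\sigma_j^2$ and renewal counting process $S_j$. Its $m$th departing customer goes to station $\varphi_j^m$, where $0$ means exit. The $\varphi_j^m$ are i.i.d.\ in $m$, with $\Prob(\varphi^m_j=k)=p_{jk}$. The matrix $P=(p_{jk})_{j,k=1}^K$ has rows $p_j$ and spectral radius less than $1$. Put $G=(I-P)^{-1}$.

Server $j$ alternates between i.i.d.\ ON periods $u_j^m$ and i.i.d.\ OFF periods $v_j^m$, and an interrupted service is resumed. All these sequences and $A$ are independent. The total ON time $U_j(t)$ has asymptotic rate and variance
$$\alpha_j=\frac{\E u_j^1}{\E u_j^1+\E v_j^1},\qquad
\varkappa_j=\frac{(\E u^1_j)^2\,\Var\, v^1_j+(\E v^1_j)^2\,\Var\, u^1_j}{(\E u^1_j+\E v^1_j)^3}.$$
By the \emph{primitive variables} we mean the cycle lengths, the numbers of arrivals per cycle, the service times and the ON and OFF periods.

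The busy times, departures and queue lengths satisfy
$$B_j(t)=\int_0^t 1\{Q_j>0\}\,dU_j,\quad D_j=S_j(B_j),\quad
Q(t)=A(t)+\sum_{j}\sum_{m\le D_j(t)}(e_{\varphi_j^m}-e_j).$$
Let $\gamma$ be the unique solution \cite[Theorem 7.3]{CY} of the traffic equations
$$\gamma=\lambda+\nu P,\qquad \nu_j=\gamma_j\wedge\alpha_j\mu_j,$$
and let $\rho_j=\gamma_j/(\alpha_j\mu_j)$. Service and routing contribute the covariance
$$\Sigma=\sum_j\nu_j\big[\operatorname{diag}(p_j)-p_j^{\top}p_j+\mu_j^2\sigma_j^2(e_j-p_j)^{\top}(e_j-p_j)\big],$$
and the total covariance is
\begin{equation}\label{Gamma}
\Gamma=V+\Sigma+\sum_j\mu_j^2\varkappa_j(e_j-p_j)^{\top}(e_j-p_j).
\end{equation}

\subsection{Reflection in the orthant}

For a c\`adl\`ag path $x$ with $x(0)=0$ there is a unique pair $(z,y)$ such that $z=x+y(I-P)\ge0$, $y$ is nondecreasing, $y(0)=0$ and $\int z_j\,dy_j=0$ for all $j$. It satisfies $y_j(t)=\sup_{u\le t}(yP-x)_j(u)$; see \cite{HR} and \cite[Section 7.2]{CY}. We call $z$ the reflection of $x$.

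The formula for $y$ gives $|y-y'|_T\le|x-x'|_T+|y-y'|_TP$, and so $|y-y'|_T\le|x-x'|_TG$. In the same way $\osc(y;J)\le\osc(x;J)G$ on any interval $J$. Since $I+G(I+P)=2G$,
\begin{equation}\label{lip}
|z-z'|_T\le2|x-x'|_TG,\qquad \osc(z;J)\le2\osc(x;J)G.
\end{equation}
We denote by $Z$ the reflection of a Brownian motion which starts at $0$ and has drift $\lambda-\sum_j\alpha_j\mu_j(e_j-p_j)$ and covariance $\Gamma$.

\subsection{Uniformity conditions}\label{S:unif}

Fix $L\ge1$ and a finite list $\mathcal L$ of probability laws.
\begin{itemize}
\item[(U1)] For all $j$, the numbers $\lambda_j$, $\mu_j$, $\mu_j\sigma_j$, $V_{jj}$, $\varkappa_j$ and $1/\nu_j$ are at most $L$.
\item[(U2)] The network is uniformly open: $\sum_jG_{jk}\le L$ for all $k$.
\item[(U3)] The nonzero eigenvalues of $\Sigma$ are at least $1/L$.
\item[(U4)] The law of each group input, each service time and each pair $(u_j^1,v_j^1)$ belongs to $\mathcal L$ after its time unit is changed by a factor in $[1/L,L]$.
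\end{itemize}
Every single network satisfies these conditions for some $L$ and $\mathcal L$, once the stations that are never visited are deleted.

\begin{remark}\label{R:cond}
Conditions (U2) and (U3) are often automatic. Assume (U1). If $\lambda_j\ge1/L$ and $\rho_j\le1$ for all $j$, then $\gamma=\lambda G$ gives (U2) with constant $L^2$.

Now assume (U1) and (U2), and put $g=(1,\dots,1)G$. Then $gP\le(1-1/L)g$, so the column sums of $P^n$ are at most $L(1-1/L)^n$. This is the uniform contraction condition of \cite{BC}. The row sums are at most $1$, so by Schur's test the operator norm of $G$ is at most $2L^{3/2}$. If $\mu_j\sigma_j\ge1/L$ for all $j$, it follows that $\Sigma\succeq L^{-3}(I-P)^\top(I-P)\succeq(4L^6)^{-1}I$.

Thus, when $\lambda_j\ge1/L$, $\mu_j\sigma_j\ge1/L$ and $\rho_j\le1$ everywhere, no further condition on the routing is needed. Tandem lines of growing length violate (U2), and we claim no uniformity for them.
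\end{remark}

\section{Main result}

\begin{theorem}\label{T:main}
Let {\rm(U1)--(U4)} hold. The constant $C$ below depends only on $L$, $\mathcal L$ and, in {\rm(b)}, on $p$.

{\rm(a)} If the primitive variables have finite exponential moments, then $Q$ admits a dimension-free logarithmic approximation by $Z$. That is, under one coupling, for all $k$, $T\ge2$ and $x\ge0$,
$$\Prob\big(|Q_k-Z_k|_T>C\log T+x\big)\le Ce^{-x/C}.$$
Consequently, with a larger $C$,
$$\Prob\Big(\max_{k\le K}|Q_k-Z_k|_T>C\log(KT)+x\Big)\le Ce^{-x/C}.$$

{\rm(b)} If they have finite moments of order $p>2$, then for each $T\ge2$ there is a coupling with $\Prob(|Q_k-Z_k|_T>x)\le CTx^{-p}$ for all $k$ and $x>0$.

{\rm(c)} Under the assumption of {\rm(b)} there is also a coupling with $\max_k|Q_k-Z_k|_T=o(T^{1/p})$ a.s.\ as $T\to\infty$.
\end{theorem}

Part (c) gives the theorem of \cite{BL} with $p'=p$ for every $p>2$. The covariance in \cite{BL} differs from \eqref{Gamma} at stations with $\rho_j<1$, and Remark \ref{R:cov} shows that this does not matter. The $p$th moments of the ON and OFF periods are not listed in the statement in \cite{BL}, but its proof uses them.

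The order in (a) is optimal in $K$ and $T$ jointly.

\begin{theorem}\label{T:lower}
Let {\rm(U1)} and {\rm(U2)} hold. Suppose the inputs are independent Poisson processes with $\lambda_j\ge1/L$ and the service times are exponential. There is $c_0=c_0(L)>0$ such that
$$\Prob\Big(\max_k|Q_k-Z_k|_T\ge c_0\min\{\log(KT),T\}\Big)\to1\quad\text{as }T\to\infty,$$
uniformly over these networks and over all couplings.
\end{theorem}

For example, take networks with $K_n$ stations and common $L$, $\mathcal L$. In case (a) the diffusion-scaled error $n^{-1/2}\max_k|Q_k-Z_k|_n$ tends to zero in probability if $\log K_n=o(\sqrt n)$. For the networks of Theorem \ref{T:lower} this condition is also necessary. In case (b) it suffices that $K_n=o(n^{p/2-1})$.

We deduce Theorem \ref{T:main} from a statement that needs no regeneration. In it, breakdowns may be dependent across stations and may depend on the input. Let $\varepsilon_j^m$, $m\ge1$, be i.i.d.\ symmetric signs, coupled in any way with the sequence $\eta_j$, and put
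$$H_j(n)=\sum_{m\le n}(1-\mu_j\eta_j^m),\qquad H_j'(n)=\mu_j\sigma_j\sum_{m\le n}\varepsilon_j^m.$$

\begin{theorem}\label{T:transfer}
Let $(A,U)$ be arbitrary arrival and ON time processes, coupled in any way with a $2K$-dimensional Brownian motion $(\bar A,\bar U)$ that starts at $0$ and has drift $(\lambda,\alpha)\in\mathbb R_+^K\times(0,1]^K$. Let $V_{jj}$ and $\varkappa_j$ be the variances of $\bar A_j(1)$ and $\bar U_j(1)$. Suppose that $(A,U,\bar A,\bar U)$, the pairs $(\eta_j,\varepsilon_j)$ and the sequences $\varphi_j$ are independent, and that {\rm(U1)--(U3)} hold.

Then, on an extension of the probability space, there is a standard Brownian motion $W$ independent of $(\bar A,\bar U)$ such that the reflection $Z$ of
$$X=\bar A-\sum_j\mu_j\bar U_j\,(e_j-p_j)+W\Sigma^{1/2}$$
satisfies, for all $k$ and all integers $T\ge2$,
$$|Q_k-Z_k|_T\le\sum_j\mathcal E_j(T)\,\Omega_{jk}+\xi_k(T),$$
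where
$$\mathcal E_j(T)=|A_j-\bar A_j|_T+|U_j-\bar U_j|_T+\max_{n\le C_0T}|H_j(n)-H_j'(n)|.$$
Here $\Omega_{jk}\ge0$ are constants with $\sum_j\Omega_{jk}\le C$, and $\|\xi_k(T)\|_q\le C(q+\log T)$ for $q\ge1$. The constants $C$ and $C_0$ depend only on $L$.
\end{theorem}

In the proofs $C$ changes from line to line and never depends on a dimension. We use two general inequalities. First, let $\zeta_1,\dots,\zeta_k\ge0$ be adapted, with $\Prob(\zeta_l>x\mid\text{past})\le e^{-x}$. Then $\E\exp(\frac12\sum\zeta_l)\le2^k$, so
\begin{equation}\label{expsum}
\Big\|\sum_l\zeta_l\Big\|_q\le C(k+q).
\end{equation}
Second, let $N_l$ be a finite sequence of variables, each Poisson given the past with a bounded predictable mean $m_l$, and let $f_l$ be predictable. For $r\ge2$,
\begin{equation}\label{ros}
\Big\|\sum_lf_l(N_l-m_l)\Big\|_r\le C\sqrt r\,\Big\|\sum_lf_l^2m_l\Big\|_{r/2}^{1/2}+Cr\Big(\E\sum_l|f_l|^rm_l\Big)^{1/r}.
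\end{equation}
Indeed, Pinelis \cite[Theorem 4.1]{Pinelis} shows that martingale differences $d_l$ satisfy
$$\Big\|\sum d_l\Big\|_r\le C\sqrt r\,\Big\|\sum\E(d_l^2\mid\text{past})\Big\|_{r/2}^{1/2}+Cr\,\big\|\max|d_l|\big\|_r$$
with an absolute $C$. Split each $N_l$ into $k$ conditionally i.i.d.\ Poisson parts, bound $\max|d_l|^r$ by $\sum|d_l|^r$, and let $k\to\infty$.

\subsection{Coupling of one Bernoulli sum}

The next lemma takes the place of Tusn\'ady's lemma. Estimating a transport cost along a Gaussian interpolation is an idea of Otto and Villani \cite{OV}, used for normal approximation by Bonis \cite{Bonis} among others.

\begin{lemma}\label{L:split}
Let $w_i\in\mathbb R^d$ be finitely many vectors with $|w_i|\le\Lambda$, and let $\sigma>0$. Let $\chi_i$ be independent Bernoulli variables with means $\pi_i\in(0,1)$, and put $X=\sum_i(\chi_i-\pi_i)w_i$. One can couple $(\chi_i)$ with a standard Gaussian vector $g$ so that, for all $\theta\in\mathbb R^d$ and $r\ge1$,
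$$\|\langle\theta,X-\sigma g\rangle\|_r\le C(\sqrt r\,\mathsf a+r\,\mathsf b).$$
Here $C$ is absolute, $\theta_i=\langle\theta,w_i\rangle$, and
$$\mathsf a=\frac1\sigma\Big|\frac14\sum_i\theta_iw_i-\sigma^2\theta\Big|+\frac\Lambda\sigma\sum_i|\theta_i|\,|\pi_i-\tfrac12|,\qquad
\mathsf b=\frac{\Lambda^2}{\sigma^2}\sum_i|\theta_i|.$$
\end{lemma}

\begin{proof}
Start with an independent $g$, and put $Y_t=X\cos t+\sigma g\sin t$ for $0\le t\le\pi/2$. The laws of $Y_t$ solve the continuity equation with the square integrable velocity field $\E(\dot Y_t\mid Y_t=\cdot)$. By the superposition principle \cite[Theorem 8.2.1]{AGS} they are the marginals of a random integral curve of this field. The endpoints of this curve couple $X$ with $\sigma g$, and we sample $(\chi_i)$ given $X$. By Minkowski's inequality it suffices to bound
$$\int_0^{\pi/2}\|\langle\theta,\E(\dot Y_t\mid Y_t)\rangle\|_r\,dt.$$

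Fix $t\in(0,\pi/2)$ and put $\beta=\sigma^{-1}\cot t$. Given $Y_t$ and $(\chi_l)_{l\ne i}$, the log-likelihood ratio of $\chi_i=1$ against $\chi_i=0$ is
$$z_i=\beta\langle w_i,g\rangle+\beta^2|w_i|^2(\chi_i-\tfrac12).$$
Hence $\E(\chi_i-\pi_i\mid Y_t)=\E(\psi_i(z_i)\mid Y_t)$, where $\psi_i(z)=\pi_ie^z/(1-\pi_i+\pi_ie^z)-\pi_i$. From $\psi_i'=\frac14-(\psi_i+\pi_i-\frac12)^2$ we get
$$|\psi_i(z)|\le|z|/4,\qquad|\psi_i(z)-z/4|\le|\pi_i-\tfrac12|\,|z|+|z|^3.$$
The remainder $\varrho_i=\E(\chi_i-\pi_i-\frac\beta4\langle w_i,g\rangle\mid Y_t)$ equals
$$\E\big(\psi_i(z_i)-\tfrac14z_i\mid Y_t\big)+\tfrac14\beta^2|w_i|^2\big(\pi_i-\tfrac12+\E(\psi_i(z_i)\mid Y_t)\big).$$
Put $h=\beta\Lambda\sqrt r$. If $h\le1$, then $\|z_i\|_{3r}\le Ch$. If $h>1$, the definition of $\varrho_i$ gives $\|\varrho_i\|_r\le Ch$. In both cases
$$\|\varrho_i\|_r\le C\big(|\pi_i-\tfrac12|h+\min(h,h^3)\big).$$
Now
$$\langle\theta,\E(\dot Y_t\mid Y_t)\rangle=\frac{\cos t}\sigma\,\E\Big(\Big\langle\sigma^2\theta-\frac14\sum_i\theta_iw_i,\,g\Big\rangle\Bigm|Y_t\Big)-\sin t\sum_i\theta_i\varrho_i.$$
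With $\kappa=\Lambda\sqrt r/\sigma$ we have $h\sin t=\kappa\cos t$ and
$$\int_0^{\pi/2}\min(h,h^3)\sin t\,dt\le\int_0^\infty\min(\kappa,\kappa^3s^{-2})\,ds=2\kappa^2.$$
Integration in $t$ gives the claim.
\end{proof}

\subsection{Poisson noise with adapted clocks}

Consider finitely many types $i$, with rates $r_i>0$ and vectors $w_i\in\mathbb R^d$ such that $|w_i|\le\Lambda$ and $\sum_ir_iw_i^\top w_i=I$. Let $\Xi$ be a random element of a Polish space. Let $N(n)=(N_i(n))_i$, $n\ge1$, be random vectors, and put $\mathcal F_n=\sigma(\Xi,N(1),\dots,N(n))$.

The clock corrections $F_i(n)$ are $\mathcal F_n$-measurable, vanish for $n\le0$ and have increments in $\{0,\pm\frac1{14}\}$. We assume that, given $\mathcal F_{n-1}$, the $N_i(n)$ are independent Poisson variables with means
$$m_i(n)=r_i\big(1+F_i(n-6)-F_i(n-7)\big).$$
Define
$$M(n)=\sum_{l\le n}\sum_i(N_i(l)-m_i(l))w_i,\qquad [F_i]_n^2=\sum_{\ell=1,2,4,\dots}\frac{\osc(F_i;[n-\ell,n])^2}{\ell}.$$

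\begin{proposition}\label{P}
Suppose $\|[F_i]_n\|_q\le\Lambda\sqrt{q+\log n}$ for all $i$ and all $n,q\ge1$. On an extension of the probability space there is a standard Brownian motion $W$, independent of $\Xi$, such that
$$\|\langle\theta,M(n)-W(n)\rangle\|_q\le C(q+\log n),\qquad n,q\ge1,$$
for every $\theta$ with $|\theta|\le\Lambda$ and $\sum_ir_i|\langle\theta,w_i\rangle|\le\Lambda$. Here $C$ depends only on $\Lambda$.
\end{proposition}

The proof modifies the dyadic scheme of Koml\'os, Major and Tusn\'ady \cite{KMT}. Merlev\`ede and Rio \cite[Lemma 2.4]{MR} used a dyadic construction to handle an independent random clock. Our clocks depend on the noise itself, so we redraw the old division points at every level, much as in Chaikin's corner cutting \cite{Chaikin}.

\begin{proof}
\emph{Step 1: construction.} Fix a large power of two $T$. We regard $F(m)$ as a given function of $\Xi,N(1),\dots,N(m)$. For $m>T/2$ we replace it by $F(T-m)$, so that $F(T)=0$.

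A \emph{node} is a pair $c=(\ell,t)$ with level $\ell=\ell_c\in\{1,2,4,\dots,T/2\}$ and position $t\in\ell\mathbb Z\cap(0,T)$. It is odd or even according to the parity of $t/\ell$. Its \emph{parents} $c^\pm$ are $(2\ell,t\pm\ell)$ if $c$ is odd, and $(\ell,t\pm\ell)$ if $c$ is even. A parent with position $0$ or $T$ is identified with that boundary point. Put
$$t_i(c)=t+F_i(t-6\ell),\quad t_i(0)=0,\quad t_i(T)=T,\qquad \pi_i^c=\frac{t_i(c)-t_i(c^-)}{t_i(c^+)-t_i(c^-)}.$$
The gaps $t_i(c)-t_i(c^-)$ and $t_i(c^+)-t_i(c)$ differ from $\ell$ by an increment of $F_i$ over at most $7\ell$ steps. So they lie in $[\ell/2,3\ell/2]$.

Attach to $[0,T]$ a bag with a Poisson$(r_iT)$ number of particles of each type $i$, independently over types and of $\Xi$. For $\ell=T/2,\dots,2,1$ there are two stages.
\begin{itemize}
\item Each odd node $(\ell,t)$ splits the bag of $[t-\ell,t+\ell]$ into bags for the two halves.
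\item Each even node $(\ell,t)$ merges the bags of $[t-\ell,t]$ and $[t,t+\ell]$, and splits the result again.
\end{itemize}
In the split at $c$, each particle of type $i$ goes left with probability $\pi_i^c$, independently of the others. Let $N(n)$ be the content of the final bag of $[n-1,n]$.

To see that this is not circular, execute an odd node at time $t-6\ell$ and an even node at time $t-4\ell$, breaking ties in a fixed way. Each node comes strictly after its parents, which supply its input. A node executed at time $m$ uses $F$ only up to time $m$. The counts $N(1),\dots,N(m)$ are final by time $m-4$, so these values of $F$ are available.

When executing $c$, apply Lemma \ref{L:split} with $\sigma^2=\ell_c/2$ to the particles being split, conditionally on everything done before. This produces a Gaussian vector $g_c$ together with the split. Let $W_0=0$, let $W_T\sim N(0,TI)$ be independent of everything else, and put
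\begin{equation}\label{W}
W_c=\tfrac12(W_{c^-}+W_{c^+})+\sqrt{\ell_c/2}\;g_c,\qquad W(n)=W_{(1,n)}.
\end{equation}

\emph{Step 2: the laws.} The $g_c$ are i.i.d.\ standard Gaussian and independent of $\Xi$. Each stage of \eqref{W} draws Brownian midpoints from their conditional law given the endpoints. By induction, for each $\ell$ the family $(W_{(\ell,t)})_t$ is a Brownian motion on the grid, independent of $\Xi$.

A \emph{route} $\omega$ is a possible sequence of bags leading from the initial bag to a final one. We write $c\in\omega$ if the route passes through the split at $c$. Let $N_{i\omega}$ be the number of particles of type $i$ that follow $\omega$. Let $m_{i\omega}$ be $r_iT$ times the product of the splitting probabilities along $\omega$, so $\sum_\omega m_{i\omega}=r_iT$. An array of counts $(k_{i\omega})$, together with $\Xi$, determines $F$ and hence all $m_{i\omega}$. Multiplying conditional probabilities in the order of execution gives
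$$\Prob(N_{i\omega}=k_{i\omega}\text{ for all }i,\omega\mid\Xi)=\prod_{i,\omega}e^{-m_{i\omega}}\frac{m_{i\omega}^{k_{i\omega}}}{k_{i\omega}!}.$$
If $\omega$ ends in $[n-1,n]$, then $m_{i\omega}$ and all $\pi_i^c$ with $c\in\omega$ depend only on $\Xi,N(1),\dots,N(n-4)$. Reveal the $N_{i\omega}$ one by one, in the left-to-right order of their final bags. By the product formula, each is conditionally Poisson with predictable mean $m_{i\omega}$. Thus \eqref{ros} applies to the variables $\hat N_{i\omega}=N_{i\omega}-m_{i\omega}$.

Write $N_i^c$, $m_i^c$, $\hat N_i^c$ for the sums over the routes through $c$. By induction over the stages, the routes going left and right at $c$ have total masses $r_i(t_i(c)-t_i(c^-))$ and $r_i(t_i(c^+)-t_i(c))$. In particular $m_i^c\le3r_i\ell_c$. For $n\le T/2$ the $n$th final bag has mass $m_i(n)$, so $(\Xi,N(1),\dots,N(T/2))$ has the required law.

\emph{Step 3: a recursion for the error.} Fix $n$ with $16n^2\le T$ and a power of two $q\ge2\log_2n+2$. We shall show that
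\begin{equation}\label{goal}
\|\langle\theta,M(n)-W(n)\rangle\|_q\le Cq.
\end{equation}
Put $\theta_i=\langle\theta,w_i\rangle$, and note that $\sum_ir_i|\theta_i|^r\le C^r$ for $r\ge1$. If $n\le q$, then \eqref{goal} follows by bounding $M(n)$ and $W(n)$ separately, using \eqref{ros}. So let $n>q$.

For $c=(\ell,t)$ let $M_c$ be the sum of $\hat N_{i\omega}w_i$ over all types and over the routes lying to the left of $t$ after the stage containing $c$. Let $M_0=0$, and let $M_T$ be the sum over all routes. Then $M_{(1,n)}=M(n)$. No route crosses the position of a parent of $c$ between the stage of that parent and the stage of $c$. Hence $\Delta_c=\langle\theta,M_c-W_c\rangle$ satisfies
$$\Delta_c=\tfrac12(\Delta_{c^-}+\Delta_{c^+})+\delta_c+\delta_c',\qquad\delta'_c=\sum_i\theta_i(\pi_i^c-\tfrac12)\hat N_i^c,$$
where $\delta_c$ is the error $\langle\theta,X-\sigma g\rangle$ of Lemma \ref{L:split} at $c$.

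Let $t_0=q\lfloor n/q\rfloor$ and $c_0=(q,t_0)$. Start a chain at $c_0$, and move to a uniformly chosen parent until the boundary is reached. Then $\Delta_{c_0}$ is the average over chains of $\sum_c(\delta_c+\delta_c')$ plus the boundary value of $\Delta$. A chain has at most two nodes of each level, and its nodes satisfy $|t-n|<3\ell$. Its position is a nonnegative martingale. So it has a node of level $\ell$ with probability at most $n/\ell$, and it ends at $T$ with probability at most $n/T$.

The Poisson part of $\delta_c+\delta'_c$ has the deterministic weights $\pm\theta_i/2$ on the routes through $c$. Hence \eqref{ros} gives $\|\delta_c+\delta_c'\|_q\le Cq\sqrt{\ell_c}$, and likewise $\|\Delta_T\|_q\le Cq\sqrt T$. The levels above $n^2$ and the boundary therefore contribute at most $Cq$ to $\|\Delta_{c_0}\|_q$.

\emph{Step 4: the levels from $q$ to $n^2$.} Fix a chain. In this step $c$ runs over its nodes with $q\le\ell_c\le n^2$, of which there are at most $2q$. Put
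$$x_i^c=\ell_c^{-1/2}\osc(F_i;[n-16\ell_c,n]),\qquad x_i^2=\sum_c(x_i^c)^2\le32[F_i]_n^2.$$
The values of $F$ used at $c$ have arguments in $[t-13\ell,t-5\ell]\subset[n-16\ell,n]$. Hence
\begin{equation}\label{x}
|\pi_i^c-\tfrac12|\le\ell_c^{-1/2}x_i^c,\qquad|m_i^c-2r_i\ell_c|\le r_i\ell_c^{1/2}x_i^c,\qquad\|x_i\|_{4q}\le C\sqrt q.
\end{equation}

Let the weights $f_i^c$ be functions of $\pi_i^c$ and possibly of auxiliary independent variables. The routes through both $c$ and $c'$ have mass at most $3r_i\min(\ell_c,\ell_{c'})$. Since the levels are dyadic,
$$\sum_\omega m_{i\omega}\Big(\sum_{c\in\omega}f_i^c\Big)^2\le Cr_i\sum_c\ell_c(f_i^c)^2.$$
The routes through at least one of the nodes have mass at most $12r_in^2\le12r_i2^q$. So \eqref{ros} gives, for $q\le r\le4q$,
\begin{equation}\label{master}
\Big\|\sum_{c,i}f_i^c\hat N_i^c\Big\|_r\le C\sqrt q\,\Big\|\sum_{c,i}r_i\ell_c(f_i^c)^2\Big\|_{r/2}^{1/2}+Cq\Big(\sum_ir_i\,\E\Big(\sum_c|f_i^c|\Big)^r\Big)^{1/r}.
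\end{equation}
We apply this three times.

First take $f_i^c=\theta_i(\pi_i^c-\frac12)$. By \eqref{x}, $\sum_c\ell_c(f_i^c)^2\le\theta_i^2x_i^2$ and $\sum_c|f_i^c|\le C|\theta_i|x_i/\sqrt q$. Therefore $\|\sum_c\delta_c'\|_q\le Cq$.

Next let $\mathsf a_c$ and $\mathsf b_c$ be the quantities of Lemma \ref{L:split} at $c$. We have $\mathsf b_c\le C\ell_c^{-1}\sum_i|\theta_i|N_i^c$. Apply \eqref{master} with weights $|\theta_i|$ at a single node. As $\ell_c\ge q$, this gives $\|\mathsf b_c\|_{2q}\le C$, and so
$$\big\|\max_c\mathsf b_c\big\|_{2q}\le C(2q)^{1/(2q)}\le C.$$

Finally put
$$h_i^c=\big(w_i,\,|\pi_i^c-\tfrac12|\sgn\theta_i\big)\in\mathbb R^{d+1},\qquad J_c=\ell_c^{-1/2}\sum_i\theta_i\hat N_i^c\,h_i^c.$$
From $\theta=\sum_ir_i\theta_iw_i$ and \eqref{x},
\begin{equation}\label{ac}
\mathsf a_c\le C|J_c|+C\sum_ir_i|\theta_i|x_i^c.
\end{equation}
Take auxiliary independent standard Gaussian vectors $z_c\in\mathbb R^{d+1}$, and let $f_i^c=\ell_c^{-1/2}\theta_i\langle z_c,h_i^c\rangle$. For fixed $i$, given the particle system, the $\langle z_c,h_i^c\rangle$ are at most $2q$ independent centered Gaussian variables with bounded variances. Hence
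$$\Big\|\sum_c\ell_c(f_i^c)^2\Big\|_{2q}\le Cq\theta_i^2,\qquad\Big\|\sum_c|f_i^c|\Big\|_{4q}\le C|\theta_i|,$$
and \eqref{master} gives $\|\sum_c\langle z_c,J_c\rangle\|_{4q}\le Cq$. The left side equals $\|(\sum_c|J_c|^2)^{1/2}\|_{4q}$ times the $L^{4q}$ norm of a standard normal variable, and that norm is at least $\sqrt q/C$. With \eqref{ac}, \eqref{x} and Minkowski's inequality we obtain $\|\sum_c\mathsf a_c^2\|_{2q}\le Cq$.

Since $\sqrt r\,\mathsf a+r\mathsf b\le(1+\mathsf b)(\mathsf a^2+r)$, Lemma \ref{L:split} and Markov's inequality give
$$|\delta_c|\le C(1+\mathsf b_c)(\mathsf a_c^2+1+\zeta_c),$$
where $\zeta_c\ge0$ has tail at most $e^{-x}$ given everything executed before $c$. By \eqref{expsum} and the Cauchy--Schwarz inequality, $\|\sum_c|\delta_c|\|_q\le Cq$. Averaging over chains yields $\|\Delta_{c_0}\|_q\le Cq$.

\emph{Step 5: the levels below $q$, and the limit.} After level $q$ a route stays within distance $\sum_{\ell<q}\ell<q$ of its bag. Hence $M(n)-M_{c_0}$ is a sum of terms $\pm\hat N_{i\omega}w_i$ with deterministic signs, over a deterministic set of routes ending in $[t_0-q,t_0+q]$. By \eqref{ros}, $\|\langle\theta,M(n)-M_{c_0}\rangle\|_q\le Cq$.

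Iterating \eqref{W} writes $W(n)-W_{c_0}$ as a convex combination of vectors
$$W_{(q,t)}-W_{c_0}+\sum_c\sqrt{\ell_c/2}\,g_c,$$
with $|t-t_0|\le3q$ and at most two summands of each level below $q$. So $\|\langle\theta,W(n)-W_{c_0}\rangle\|_q\le Cq$. This proves \eqref{goal}. Other values of $q$ follow from the monotonicity of norms.

For each $T$, extend $(N(n))_{n\le T/2}$ and $(W(n))_{n\le T/2}$ to infinite sequences by their own transition laws. The laws of $(\Xi,N,M)$ and of $(\Xi,W)$ then do not depend on $T$, so the joint laws are tight. A weak limit point satisfies the moment bounds for all $n$, $q$ and $\theta$, by Fatou's lemma. Sample $(W(n))$ from its conditional law given $(\Xi,N)$, and interpolate by independent Brownian bridges.
\end{proof}

\subsection{Regularity of departures}

To apply Proposition \ref{P} we must control the fluctuations of departures on all scales, uniformly in the loads.

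Let $a$ (input) and $s$ (capacity) be c\`adl\`ag paths starting at $0$. Let $(z,y)$ correspond to $x=a-s(I-P)$, and call $d=s-y$ the \emph{output} of $(a,s)$. Then $z=a+dP-d$ and
\begin{equation}\label{d}
d_j(t)=s_j(t)+\inf_{0\le u\le t}(a+dP-s)_j(u).
\end{equation}
As in \eqref{lip}, this implies
\begin{equation}\label{dlip}
|d-d'|_T\le\big(|a-a'|_T+2|s-s'|_T\big)G.
\end{equation}
For $t\ge0$ put $\hat a=a-\lambda t$, $\hat s_j=s_j-\alpha_j\mu_jt$ and $\hat d=d-\nu t$. For positive integers $\ell$ and $n$ define the seminorm
$$O_{\ell,n}(f)=\sup_{v\ge\ell}\frac\ell v\,\osc(f;[n-v,n]).$$

\begin{lemma}\label{L:O}
$O_{\ell,n}(\hat d)\le\big(O_{\ell,n}(\hat a)+2O_{\ell,n}(\hat s)\big)G$.
\end{lemma}

\begin{proof}
Fix $j$, and put $f=(\hat a+\hat dP-\hat s)_j$, $h=\hat d_j-\hat s_j$ and $\beta=|\gamma_j-\alpha_j\mu_j|$. By \eqref{d},
$$h(t)=\inf_{0\le u\le t}\{f(u)+\beta(t-u)\}\ \text{ if }\rho_j\le1,\qquad h(t)=\inf_{0\le u\le t}\{f(u)+\beta u\}\ \text{ if }\rho_j>1.$$
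We show that $O_{\ell,n}(h)\le O_{\ell,n}(f)$. We argue as if the infima were attained; otherwise use almost minimizers.

Put $\kappa=O_{\ell,n}(f)/\ell$. Take $v\ge\ell$ and $(n-v)^+\le t'<t''\le n$. In both cases $h(t')-h(t'')\le\osc(f;[t',t''])\le\kappa v$. In the second case $h$ is nonincreasing, and we are done. In the first case let $u$ be a minimizer for $t'$. Then
$$h(t'')-h(t')\le\min\{\beta(t''-t'),\ f(t'')-f(u)-\beta(t'-u)\}\le\frac{t''-t'}{t''-u}\,\big(f(t'')-f(u)\big),$$
where we took the convex combination that cancels $\beta$. If $u\ge n-v$, the right side is at most $\kappa v$. If $u<n-v$, it is at most $\frac v{n-u}\,\kappa(n-u)=\kappa v$.

It follows that $O_{\ell,n}(\hat d)\le O_{\ell,n}(\hat a)+2O_{\ell,n}(\hat s)+O_{\ell,n}(\hat d)P$, which gives the lemma.
\end{proof}

Call a scalar process $f$ \emph{regular} if
\begin{equation}\label{reg}
\|O_{\ell,n}(f)\|_r\le C(\sqrt{\ell r}+r),\qquad\Big\|\Big(\sum_{\ell=q,2q,4q,\dots}\frac{O_{\ell,n}(f)^2}\ell\Big)^{1/2}\Big\|_q\le C\sqrt q
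\end{equation}
for all $\ell,n,r\ge1$ and all powers of two $q\ge\log_2n+2$. Regularity is preserved by linear combinations whose coefficients have a bounded absolute sum.

Let $f$ be regular and $\beta>0$. Apply Markov's inequality with $r$ a small multiple of $\ell+x$, and sum over $\ell$. This gives
\begin{equation}\label{tail}
\Prob\Big(\sup_{\ell\ge1}\,(O_{\ell,n}(f)-\beta\ell)>x\Big)\le C_\beta e^{-x/C_\beta},\qquad x\ge0.
\end{equation}

\begin{lemma}\label{L:reg}
Let $f$ be a c\`adl\`ag martingale with $f(0)=0$. Suppose that $\E(e^{z(f(m+1)-f(m))}\mid\text{past at }m)\le e^{Cz^2}$ for $|z|\le1$ and integers $m\ge0$. Then $f$ is regular.
\end{lemma}

\begin{proof}
Fix an integer $q\ge1$, and let $\ell$ and $u$ run over $q,2q,4q,\dots$ Put $o_q=\osc(f;[n-q,n])$, and $o_u=\osc(f;[n-u,n-u/2])$ for $u>q$. By Doob's inequality,
$$o_u\le C\big(\sqrt{u(1+\zeta_u)}+1+\zeta_u\big),$$
where $\zeta_u\ge0$ has tail at most $e^{-x}$ given the past at time $n-u$. Also
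$$O_{\ell,n}(f)\le2\sum_u\min(1,\ell/u)\,o_u.$$
With $\ell=q$ this gives the first bound in \eqref{reg}. By Young's convolution inequality it also gives
$$\sum_\ell\ell^{-1}O_{\ell,n}(f)^2\le C\sum_uu^{-1}o_u^2\le C(\Theta+\Theta^2/q),\qquad\Theta=\sum_u(1+\zeta_u).$$
Only $u=q$ and $u<2n$ need be counted in $\Theta$. For $q\ge\log_2n+2$ these are at most $q$ terms, so $\|\Theta\|_q\le Cq$ by \eqref{expsum}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{T:transfer}]
The letter $\xi$ denotes any nonnegative variable with $\|\xi\|_q\le C(q+\log T)$ for all $q\ge1$, or a vector of such variables. This bound is equivalent to a tail bound of the form \eqref{log}. It is preserved by maxima of $CT$ terms, and by right multiplication by nonnegative matrices with bounded column sums, such as $P$ and $G$.

For $\mathbf m\in\mathbb Z_+^K$ put $R(\mathbf m)=\sum_j\sum_{l\le m_j}(e_{\varphi_j^l}-p_j)$. Let
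$$a=A+R(D),\qquad s_j=\mu_jU_j+D_j-\mu_jB_j.$$
The process $y_j=\mu_j(U_j-B_j)$ grows only when $Q_j=0$. Hence $Q$ is the reflection of $a-s(I-P)$, and $D$ is the output of $(a,s)$.

\emph{Step 1: an auxiliary network.} Let $\Pi_j$ be Poisson processes with rates $\nu_j$, independent of each other and of everything else. Let $F_j(n)=0$ for $n\le0$, and define recursively
$$D_j'(t)=\Pi_j\big(\lfloor t\rfloor+F_j(\lfloor t\rfloor-6)\big),\qquad a'=\bar A+R(D'),\qquad s_j'=\mu_j\bar U_j+H_j'(D_j').$$
Let $d'$ be the output of $(a',s')$. The clocks steer $D'$ towards $d'$:
$$f_j(n)=F_j(n-6)+\frac{d_j'(n)-D_j'(n)}{\nu_j},\qquad F_j(n+1)=F_j(n)+\frac{\sgn(f_j(n)-F_j(n))}{14}.$$

The types are the triples $i=(j,k,\varepsilon)$ with $0\le k\le K$, $p_{jk}>0$ and $\varepsilon=\pm1$. Put $r_i=\nu_jp_{jk}/2$, $F_i=F_j$ and $\Xi=(\bar A,\bar U)$. Let $N_i(n)$ count the indices $m\in(D_j'(n-1),D_j'(n)]$ with $(\varphi_j^m,\varepsilon_j^m)=(k,\varepsilon)$. Up to time $n$ the paths $a'$, $s'$ and $d'$ are functions of $\Xi,N(1),\dots,N(n)$. Each step reads a new stretch of independent marked Poisson processes. So the $N_i(n)$ have the conditional law required in Proposition \ref{P}.

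Lemma \ref{L:reg} applies to the centered coordinates of $\bar A$ and $\bar U$, in their own filtration. In the filtration $\mathcal F_{\lfloor t\rfloor}$ it applies to $H_j'(D_j')$, to $R_k(D')$ and to
$$\hat\Pi_j(t)=D_j'(t)-\nu_j\big(\lfloor t\rfloor+F_j(\lfloor t\rfloor-6)\big).$$
Indeed, their increments are conditionally centered compound Poisson variables with bounded jumps and bounded variance. For $R_k(D')$ the variance is at most $2\sum_j\nu_jp_{jk}\le2L^2$.

Thus the coordinates of $\hat a'$ and $\hat s'$ are regular. By Lemma \ref{L:O} and (U2), so is $\hat d_j'$. So is $f_j$, extended to real times by the identity $f_j=(\hat d_j'-\hat\Pi_j)/\nu_j$.

Suppose $f_j(n)>F_j(n)$, and let $m<n$ be the last integer with $f_j(m)\le F_j(m)$. Then $F_j(n)\ge f_j(m)+(n-m-2)/14$. Together with the symmetric case this gives
$$|f_j(n)-F_j(n)|\le\tfrac17+\sup_{\ell\ge1}\big(O_{\ell,n}(f_j)-\tfrac\ell{14}\big).$$
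By \eqref{tail}, $\max_{n\le T}|f_j(n)-F_j(n)|\le\xi$. On $[n-1,n]$ the path $d_j'$ oscillates by at most $\nu_j+O_{1,n}(\hat d_j')$. Therefore
\begin{equation}\label{track}
|d'-D'|_T\le\xi.
\end{equation}
For a power of two $q\ge\log_2n+2$, bound $\osc(F_j;[n-\ell,n])$ by $\ell$ when $\ell<q$, and compare $F_j$ with $f_j$ when $\ell\ge q$. We get
$$[F_j]_n^2\le q+2\sum_{\ell=q,2q,4q,\dots}\frac{O_{\ell,n}(f_j)^2}{\ell}+\frac{16}q\max_{m\le n}|f_j(m)-F_j(m)|^2.$$
So $\|[F_j]_n\|_q\le C\sqrt q$ for these $q$, which implies the clock hypothesis of Proposition \ref{P}.

\emph{Step 2: the Brownian motion.} For $i=(j,k,\varepsilon)$ put
$$b_i=e_k-p_j-\varepsilon\mu_j\sigma_j(e_j-p_j).$$
Then $\sum_ir_ib_i^\top b_i=\Sigma$, so every $b_i$ lies in the range of $\Sigma$. We apply Proposition \ref{P} in this range with $w_i=b_i\Sigma^{-1/2}$, and complete $W$ independently on the kernel. By (U1) and (U3), $|w_i|\le C$.

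For $\theta=e_l\Sigma^{1/2}$ the number $\langle\theta,w_i\rangle$ is the $l$th coordinate of $b_i$. Hence
$$\sum_ir_i|\langle\theta,w_i\rangle|\le\sum_j\nu_j\big(2p_{jl}+L(\delta_{jl}+p_{jl})\big)\le C,\qquad|\theta|^2=\sum_ir_i\langle\theta,w_i\rangle^2\le C.$$
The types with a given $j$ share one clock, and the sum of $r_ib_i$ over them is zero. So
$$M(n)\Sigma^{1/2}=R(D'(n))-\sum_jH_j'(D_j'(n))(e_j-p_j).$$
Proposition \ref{P}, with the Gaussian bound for Brownian oscillations on unit intervals, now gives
\begin{equation}\label{gauss}
|a'-s'(I-P)-X|_T\le\xi.
\end{equation}

\emph{Step 3: comparison of the two networks.} We use a self-bounding argument in the manner of Kurtz \cite{Kurtz}. Put $\Delta=|D-D'|_T$ and $\epsilon=1/(6L)$.

By (U1) and the Paley--Zygmund inequality, $\Prob(\eta_j^1\ge1/(2L))\ge1/C$. Hence $\E e^{-\eta_j^1}\le e^{-1/C}$ and
\begin{equation}\label{ren}
\Prob(\eta_j^1+\dots+\eta_j^m\le t)\le e^{t-m/C}.
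\end{equation}
Since $B_j$ is $1$-Lipschitz, it follows that
\begin{equation}\label{unit}
\max_{n<T}\big(D_j(n+1)-D_j(n)\big)\le\max_{n<T}\big(S_j(n+2)-S_j(n)\big)\le\xi.
\end{equation}

Condition on all the input data except the routing variables; $W$ plays no role in this step. Let $\mathbf m$ and $\mathbf m'$ be two of the vectors $D(n)$, $D(n+1)$, $D'(n)$. Simulating the relevant network computes $\mathbf m$ by reading, one at a time, exactly the variables $\varphi_j^l$ with $l\le m_j$. Run this procedure, and then the one for $\mathbf m'$. The new variables read by the second are those with $m_j<l\le m_j'$, and each has its original law given all that was read before it.

We have $\E\exp\{\pm\epsilon(1\{\varphi_j^l=k\}-p_{jk})\}\le e^{\epsilon^2p_{jk}}$. By optional stopping,
$$\E\exp\Big\{\pm\epsilon\big(R_k(\mathbf m\vee\mathbf m')-R_k(\mathbf m)\big)-\epsilon^2\sum_jp_{jk}(m_j'-m_j)^+\Big\}\le1.$$
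The same holds with $\mathbf m$ and $\mathbf m'$ exchanged. Hence
$$\Prob\Big(|R_k(\mathbf m)-R_k(\mathbf m')|>\epsilon\sum_jp_{jk}|m_j-m_j'|+x\Big)\le4e^{-\epsilon x/2}.$$
For $t\in[n,n+1]$, monotonicity bounds $|R_k(D(t))-R_k(D(n))|$ by
$$|R_k(D(n+1))-R_k(D(n))|+\sum_jp_{jk}\big(D_j(n+1)-D_j(n)\big).$$
Take the maximum over $n$ and use \eqref{unit}. Writing $\mathcal E=(\mathcal E_j(T))_j$, we obtain
\begin{equation}\label{aa}
|a-a'|_T\le\mathcal E+\epsilon\Delta P+\xi.
\end{equation}

Next, $D_j-\mu_jB_j$ lies between $H_j(D_j+1)-1$ and $H_j(D_j)$. Let $C_0$ be a large integer. On the event $\{S_j(T)<C_0T\}$ it follows that
$$|D_j-\mu_jB_j-H_j'(D_j)|_T\le\mathcal E_j+1+L.$$
On the complement the left side is at most $CS_j(T)$, and $S_j(T)1\{S_j(T)\ge C_0T\}\le\xi$ by \eqref{ren}.

For fixed $m'$, the exponential martingale of the simple random walk shows that $\sup_m(|H_j'(m)-H_j'(m')|-\epsilon|m-m'|)$ has tail at most $4e^{-x/C}$. We have $D_j'(T)\le\Pi_j(2T)$, and $\Pi_j$ is independent of the signs. A union bound over $m'\le\Pi_j(2T)$ gives $|H_j'(D_j)-H_j'(D_j')|_T\le\epsilon\Delta_j+\xi$. Thus
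\begin{equation}\label{ss}
|s-s'|_T\le C\mathcal E+\epsilon\Delta+\xi.
\end{equation}

From \eqref{dlip}, \eqref{track}, \eqref{aa} and \eqref{ss},
$$\Delta\le C\mathcal EG+\xi+\Delta\Psi,\qquad\Psi=\epsilon(P+2I)G.$$
The column sums of $\Psi$ are at most $3L\epsilon=\frac12$. So $(I-\Psi)^{-1}$ is nonnegative with column sums at most $2$, and $\Delta\le C\mathcal EG(I-\Psi)^{-1}+\xi$. Finally, \eqref{lip} and \eqref{gauss} give
$$|Q-Z|_T\le2\big(|a-a'|_T+|s-s'|_T(I+P)+\xi\big)G.$$
Substituting \eqref{aa}, \eqref{ss} and the bound for $\Delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
We use the following results of Bashtova and Shashkin, \cite[Theorem 1]{BS1} and \cite[Theorems 1 and 2]{BS2}. For random walks they go back to \cite{KMT}. Let $\zeta$ be a regenerative process in a fixed dimension with $\zeta(0)=0$. Let $\bar\zeta$ be a Brownian motion with drift $b=\E\zeta(\tau_1)/\E\tau_1$ and covariance $\Var(\zeta(\tau_1)-b\tau_1)/\E\tau_1$.
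\begin{itemize}
\item If $\tau_1$ and $\sup_{t\le\tau_1}|\zeta(t)|$ have exponential moments, some coupling satisfies \eqref{log}.
\item If they have moments of order $p>2$, some coupling satisfies $\Prob(\max_k|\zeta_k-\bar\zeta_k|_T>x)\le CTx^{-p}$, and some coupling has error $o(T^{1/p})$ a.s.
\end{itemize}
The constants depend on the law of $\zeta$.

Apply these results independently to the input of each group and to each $U_j$. Apply them also to $H_j$ and $H_j'$, gluing the two couplings along a common Brownian motion. By (U4) the constants depend only on $L$, $\mathcal L$ and $p$. So $\mathcal E_j(T)$ satisfies the bound claimed in (a), (b) or (c) respectively, and the process $X$ of Theorem \ref{T:transfer} has covariance \eqref{Gamma}.

Part (a) now follows from Theorem \ref{T:transfer} and Minkowski's inequality, with a union bound over $k$ for the second statement. Part (b) follows in the same way, since for $p>1$ the weak $L^p$ quasi-norm is equivalent to a norm. Part (c) follows because $\xi_k(T)=O(\log T)$ a.s., by the Borel--Cantelli lemma.
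\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
We compare large increments, as in the Erd\H os--R\'enyi law. Keep $K'=\min(K,\lfloor e^T\rfloor)$ stations and put $y=\log(K'T)$. Then $\min\{\log(KT),T\}\le y\le2T$. Fix a small $\delta=\delta(L)>0$, and let $m=\lceil\sqrt\delta\,y\rceil$ and $h=\delta m$. Take $\lfloor T/h\rfloor$ consecutive windows of length $h$ in $[0,T]$. For large $T$ the number of station--window pairs lies between $e^y/(2y)$ and $e^y$.

The law of $Q$ can be realized so that departures from station $k$ occur only at the points of a Poisson process of rate $\mu_k$, these processes being independent of each other and of $A$. For a given pair, the probability of $m$ external arrivals and no such point is at least
$$e^{-2Lh}\frac{(h/L)^m}{m!}\ge\exp\{-m(2L\delta+\log(L/\delta))\}\ge e^{-y/2}.$$
These events are independent. So, with probability tending to one, for some pair $Q_k$ grows by at least $m$ over the window.

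By (U1), (U2) and \eqref{lip}, the oscillation of $Z_k$ over a window has $L^{2y}$ norm at most
$$C(h+\sqrt{hy})\le C\delta^{1/4}m\le m/(2e).$$
So with probability at least $1-e^{-y}$ it is at most $m/2$ for every pair. When both events occur, $\max_k|Q_k-Z_k|_T\ge m/4$.
\end{proof}

\begin{remark}\label{R:cov}
In \cite{BL} the $j$th term of the last sum in \eqref{Gamma} has an extra factor $\rho_j\wedge1$. For a fixed network, the corresponding process $Z^\circ$ can be coupled with $Z$ within $O(\log T)$ a.s. Hence the almost sure rates $O(\log T)$ and $o(T^{1/p})$ hold for $Z^\circ$ too.

To see this, take $a=\bar A+W\Sigma^{1/2}$ and $s_j=\mu_j\bar U_j$. For $\rho_j<1$, split the noise of $s_j$ into independent Brownian parts with variance fractions $\rho_j$ and $1-\rho_j$, and delete the second part to get $s_j^\circ$. For $\rho_j\ge1$ let $s_j^\circ=s_j$. Then $Z^\circ$ is the reflection of $a-s^\circ(I-P)$.

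If $\rho_j<1$, then in the notation of the proof of Lemma \ref{L:O},
$$Z_j(t)=\sup_{u\le t}\{f(t)-f(u)-\beta(t-u)\},$$
with $\beta>0$ and $f$ regular. By \eqref{tail}, $|Z_j|_T=O(\log T)$ a.s., and likewise for $Z_j^\circ$. Use $d_j=(a+dP-Z)_j$ at these stations and \eqref{d} at the others. This gives $|d-d^\circ|_T\le|d-d^\circ|_TP+O(\log T)$. Hence $|d-d^\circ|_T$ and $|Z-Z^\circ|_T$ are $O(\log T)$. The constants in this remark depend on the network.
\end{remark}

\end{document}
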